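# Estimating the measurement error variance without replicates in low-rank multi-response errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error-corrected estimators for regression with noisy covariates take the variance of the measurement error as an input. For Gaussian data, this variance is usually obtained from a separate experiment. In the multi-response model of Li and Wu, however, the low rank of the coefficient matrix identifies it from the regression sample alone. We determine how accurately it can be estimated when the covariance of the $d_1$ covariates is unknown and $d_1/n\to\gamma$. For every $\gamma$ we find the exact minimax exponent, which is given by a hitting probability of planar Brownian motion. If $\varrho$ is the smallest admissible reliability ratio, the rate is $n^{-1/2}$ for $\gamma<\varrho^2$ and a strictly slower power of $n$ for $\gamma>\varrho^2$. For $\gamma\ge1$ the exponent is still positive and is a ratio of elliptic integrals. The lower bound rests on an approximate analytic continuation property of rotation-invariant tests. Finally, we show that the estimated variance can replace the true one in the error-corrected estimator.

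## 1 Introduction

Covariates are often recorded with noise, and regression methods that ignore this are biased [5, 10]. In high dimensions, Loh and Wainwright [17] removed the bias by subtracting the noise covariance from the Gram matrix. Li and Wu [16] combined this correction with a nuclear norm penalty to estimate a low-rank coefficient matrix from many responses. Wu et al. [23] gave a sequential method for a related model.

These procedures must be told the noise covariance. With one Gaussian response this cannot be avoided, since the model is otherwise unidentified [19]. The usual remedies are replicates, instruments and validation data; see [21] for a recent account. Rudelson and Zhou [20] assume instead that the trace of the covariate covariance is known. Li and Wu suggest additional experiments, and they list estimation of the noise covariance as an open problem.

Their model has a feature that the single-response model lacks. Because the coefficient matrix has low rank, some combinations of the responses are pure noise. These reveal the variance of the response noise, which in turn determines the variance $\sigma_w^2$ of the measurement error. Identification through one known error variance is classical [10], and fixed-dimensional methods that estimate error variances together with linear relations are discussed in [11]. We ask the quantitative question: *how accurately does the regression sample determine its own measurement error, when the covariates have unknown covariance and are about as numerous as the observations?*

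We know of no earlier rate for this problem. The closest work concerns the explained variance in regression without measurement error.

- Dicker [9] obtained the rate $n^{-1/2}$ for $d_1\asymp n$ when the covariance is known.
- Verzelen and Gassiat [22] showed that an unknown covariance rules out consistency when $d_1$ exceeds $n$ by a power of $n$.
- Kong and Valiant [15] showed that any fixed accuracy can be reached from $o(d_1)$ samples if the unknown covariance is well conditioned.

For general smooth functionals of a covariance matrix, Koltchinskii [12] obtained the rate $n^{-1/2}$ when $d_1\le n^a$ with $a<1$. To our knowledge, none of these results determines an exponent in the proportional regime once the parametric rate is lost.

This paper makes three contributions. First, we find the exact local minimax exponent for $\sigma_w^2$, at every aspect ratio and every limiting spectrum of the covariates (cf. Theorem 1). Second, we obtain the global exponent, the sharp threshold for the parametric rate, and a closed form when $d_1\ge n$ (cf. Theorem 2 and Corollaries 1 and 2). Third, we bound the effect of using the estimated variance in the program of [16] (cf. Corollary 3).

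Several ingredients come from earlier work. Our estimator follows [15] in combining polynomial approximation with U-statistics indexed by paths. Exponents given by harmonic measure are familiar from the extrapolation of analytic functions [8], and related complex-analytic arguments give minimax rates in population recovery [18]. Our lower bound uses identities of the Schwinger–Dyson type known from orthogonal matrix integrals [6]. The new step is to apply them to the power function of an arbitrary invariant test (Lemma C.1).

Section 2 describes the model, the estimator and the assumptions. Section 3 states the main results, Section 4 draws consequences, and Section 5 concludes. The proofs are in the appendices.

We write $\mathbb I$ for the identity matrix, $\sigma_j(\cdot)$ for singular values, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The trace inner product is $\langle\cdot,\cdot\rangle$, the Wasserstein distance is $W_1$, and $(N)_j=N(N-1)\cdots(N-j+1)$. The Chebyshev polynomial of degree $k$ is $T_k$. The letters $c,C$ denote positive constants independent of $n$, and $\tilde O$ hides powers of $\log n$. All $O_P$ statements are uniform over the parameter class under discussion.

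## 2 Problem setup

### 2.1 Model setting

As in the additive noise model of [16], we observe
$$Y=X\Theta^*+\epsilon\in\mathbb R^{n\times d_2},\qquad Z=X+W\in\mathbb R^{n\times d_1}.$$
The matrices $X,W,\epsilon$ are independent, with i.i.d. rows from $\mathcal N(0,\Sigma_x)$, $\mathcal N(0,\sigma_w^2\mathbb I)$ and $\mathcal N(0,\sigma_\epsilon^2\mathbb I)$. Here $\Sigma_x,\Theta^*,\sigma_w^2,\sigma_\epsilon^2$ are all unknown. Put
$$\Sigma_z=\Sigma_x+\sigma_w^2\mathbb I,\qquad \Sigma_y=\Theta^{*\top}\Sigma_x\Theta^*+\sigma_\epsilon^2\mathbb I .$$
The estimator of Li and Wu is $\hat\Theta(\sigma_w^2)$, where
$$\hat\Theta(t)\in\operatorname*{argmin}_{\|\Theta\|_*\le\omega}\Big\{\tfrac12\big\langle(\tfrac1nZ^\top Z-t\mathbb I)\Theta,\Theta\big\rangle-\big\langle\tfrac1nZ^\top Y,\Theta\big\rangle+\lambda\|\Theta\|_*\Big\}.\tag{1}$$

Let $v$ be a unit vector with $\Theta^*v\ne0$. Write $y_i=(Yv)_i$, let $z_i$ be the $i$-th row of $Z$, and set
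$$\upsilon=\mathbb E\,y_iz_i=\Sigma_x\Theta^*v,\qquad V=\operatorname{Var}(y_i)-\sigma_\epsilon^2,\qquad g(t)=\upsilon^\top(\Sigma_z-t\mathbb I)^{-1}\upsilon .\tag{2}$$

**Proposition 1.** *Suppose that $\Sigma_x\succ0$ and $1\le\operatorname{rank}\Theta^*<d_2$. Then $\sigma_\epsilon^2=\lambda_{\min}(\Sigma_y)$, and $\sigma_w^2$ is the only solution of $g(t)=V$ below $\lambda_{\min}(\Sigma_z)$.*

Indeed, $\Theta^*$ has a nontrivial kernel, $g$ is strictly increasing on this range, and $g(\sigma_w^2)=v^\top\Theta^{*\top}\Sigma_x\Theta^*v=V$.

The condition $\operatorname{rank}\Theta^*<d_2$ cannot be dropped. If $Q$ has orthonormal columns, the parameters
$$\Sigma_x=(3-t)\mathbb I,\qquad \Theta^*=\frac{Q}{3-t},\qquad \sigma_w^2=t,\qquad \sigma_\epsilon^2=1-\frac1{3-t}$$
give the same law of $(Y,Z)$ for all $t\in[0,1]$.

### 2.2 Regularity conditions

Fix $0<\alpha<\beta$, $\bar s>0$ and an integer $r\ge1$. Throughout, $n,d_1\to\infty$ and $d_1/n\to\gamma\in[0,\infty)$. Let $d_2>r$ and $\vartheta_n$ satisfy
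$$\inf_n\vartheta_n>0,\qquad \frac{d_2}{n\vartheta_n^2}\to0 .$$
The class $\mathcal P_n$ consists of all parameters with
$$\alpha\mathbb I\preceq\Sigma_x\preceq\beta\mathbb I,\qquad 0\le\sigma_w^2\le\bar s,\qquad 1\le\operatorname{rank}\Theta^*\le r,\qquad\|\Theta^*\|_{\rm op}\ge\vartheta_n\sigma_\epsilon .$$
The last condition says that the signal is visible in $Y$. When $d_2=o(n)$, a constant $\vartheta_n$ suffices.

Let $H$ be a probability measure on $[\alpha,\beta]$ and let $s\in[0,\bar s]$. The local class $\mathcal P_n(H,s,\delta)$ is the part of $\mathcal P_n$ on which
$$W_1(H_{\Sigma_x},H)+|\sigma_w^2-s|\le\delta,$$
where $H_{\Sigma_x}$ is the empirical distribution of the eigenvalues of $\Sigma_x$.

**Definition 1.** A rate $\rho_n$ is *attainable* on a sequence of classes if some estimator satisfies $\hat s-\sigma_w^2=O_P(\rho_n)$ uniformly on them. It is *out of reach* if, for every estimator, the infimum over the class of $\mathbb P(|\hat s-\sigma_w^2|\le\rho_n)$ tends to zero.

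**Definition 2.** For $\zeta\in\mathbb C$ put
$$F(\zeta)=\gamma\int\frac{(x+s)^2}{|x-\zeta|^2}\,dH(x),\qquad\Omega=\{\zeta:F(\zeta)>1\},\tag{3}$$
with $F\equiv0$ if $\gamma=0$. Let $h(H,s)$ be the probability that planar Brownian motion started at $0$ reaches $\mathbb C\setminus\Omega$ no later than it reaches $[\alpha,\beta]$. In particular, $h(H,s)=1$ if $F(0)\le1$.

Regions like $\Omega$ arise in the subordination theory of free convolutions; compare [4].

### 2.3 Self-calibrating estimators

We solve an empirical version of $g(t)=V$ in three steps.

1. Choose $n_0\to\infty$ with $n_0=o(n)$ and $d_2/(n_0\vartheta_n^2)\to0$. Let $v$ be a leading right singular vector of the first $n_0$ rows of $Y$, and put $N=n-n_0$. From now on, (2) is understood conditionally on $v$. Set
$$\hat\sigma_\epsilon^2=\frac{\sum_{j>r}\sigma_j(Y)^2}{n(d_2-r)},\qquad\hat V=\frac1N\sum_{i>n_0}y_i^2-\hat\sigma_\epsilon^2 .$$

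2. Define a linear functional $\hat U$ on polynomials by
$$\hat U(x^l)=\frac1{(N)_{l+2}}\sum y_{i_0}z_{i_0}^\top(z_{i_1}z_{i_1}^\top)\cdots(z_{i_l}z_{i_l}^\top)z_{i_{l+1}}y_{i_{l+1}},$$
where the sum is over distinct indices exceeding $n_0$. Then $\hat U(p)$ is unbiased for $\upsilon^\top p(\Sigma_z)\upsilon$.

3. Take a compact interval $\mathcal T$ and real polynomials $p_t(x)$ approximating $1/(x-t)$ for $t\in\mathcal T$. Put
$$\hat s=\min\{t\in\mathcal T:\hat U(p_t)\ge\hat V\},\tag{4}$$
and let $\hat s=\max\mathcal T$ if this set is empty.

The polynomials have degree $O(\log n)$ and are specified in Appendix B.

## 3 Main results

### 3.1 Local rates

**Theorem 1.** *Fix $(H,s)$ and let $h=h(H,s)$.*

*(i) For every $\mu<h/2$ there is $\delta>0$ such that an estimator of the form (4) attains the rate $n^{-\mu}$ on $\mathcal P_n(H,s,\delta)$. If $F(0)<1$, this also holds for $\mu=1/2$.*

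*(ii) For every $\mu>h/2$ and every $\delta>0$, the rate $n^{-\mu}$ is out of reach on $\mathcal P_n(H,s,\delta)$. So is every rate $o(n^{-1/2})$.*

**Remark 1.** (i) We have $h<1$ exactly when $F(0)>1$ (Lemma A.1). Since $F(0)$ is the limit of $n^{-1}\operatorname{tr}(\Sigma_z\Sigma_x^{-1})^2$, the critical sample size for the parametric rate is
$$n=\operatorname{tr}\big(\Sigma_z\Sigma_x^{-1}\big)^2 .$$
In the additive noise simulations of [16], where $\Sigma_x=\mathbb I$ and $\sigma_w=0.2$, this is $n=1.0816\,d_1$.

(ii) When $\sigma_\epsilon=0$, the number $\sigma_w^2$ is an isolated eigenvalue of $\operatorname{Cov}(z_i\mid y_i)$. The inequality $F(0)<1$ is then the known condition for such an eigenvalue to separate from the sample spectrum [2, 3], and separated eigenvalues are known to be estimable at the rate $n^{-1/2}$ [1]. The parametric case of the theorem is therefore to be expected. Its main content is the case $F(0)>1$, where the eigenvalue does not separate but can still be estimated at a polynomial rate.

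(iii) The lower bound uses only matrices $\Theta^*$ of rank one. It remains valid if $\sigma_\epsilon$, the row space of $\Theta^*$ and all eigenvalues of $\Sigma_z$ are revealed.

### 3.2 Minimax rates

Define
$$\mu^*(\gamma)=\tfrac12\inf_H h(H,\bar s),\qquad\varrho=\frac{\alpha}{\alpha+\bar s}.$$
Thus $\varrho$ is the smallest reliability ratio allowed in $\mathcal P_n$.

**Theorem 2.** *On $\mathcal P_n$, the rate $n^{-\mu}$ is attainable for every $\mu<\mu^*(\gamma)$ and out of reach for every $\mu>\mu^*(\gamma)$. If $\gamma<\varrho^2$, then $n^{-1/2}$ is attainable and every rate $o(n^{-1/2})$ is out of reach.*

**Remark 2.** The estimator depends on the constants that define $\mathcal P_n$, but not on the unknown spectrum. Direct evaluation of $\hat U$ takes time $n^{O(\log n)}$. We make no claim about faster computation.

## 4 Consequences for errors-in-variables regression

### 4.1 The threshold and the high-dimensional case

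**Corollary 1.** *We have $\mu^*(\gamma)=1/2$ for $\gamma\le\varrho^2$, and $0<\mu^*(\gamma)<1/2$ for $\gamma>\varrho^2$.*

**Corollary 2.** *Let $\gamma\ge1$, and put*
$$a=\frac{\beta-\alpha}{(\beta+\bar s)\sqrt\gamma},\qquad b=\frac{\beta}{(\beta+\bar s)\sqrt\gamma}.$$
*The point mass at $\beta$ is a least favourable $H$, and*
$$\mu^*(\gamma)=\frac12\int_a^b\frac{dx}{\sqrt{x(x-a)(1-ax)}}\bigg/\int_a^1\frac{dx}{\sqrt{x(x-a)(1-ax)}} .\tag{5}$$

**Remark 3.** Take $\alpha=\bar s=1$ and $\beta=2$. The exponent equals $1/2$ up to $\gamma=1/4$. Formula (5) gives about $0.38$ at $\gamma=1$ and about $0.28$ at $\gamma=4$. In general, (5) gives
$$\mu^*(\gamma)\sim\frac1{\log\gamma}\,\log\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha}\qquad(\gamma\to\infty).$$

### 4.2 The self-calibrated matrix estimator

**Corollary 3.** *Suppose that $\sqrt\gamma<1-\sqrt{1-\varrho}$, which includes the case $d_1=o(n)$. Then $\gamma<\varrho^2$. Let $\hat s$ be the estimator with rate $n^{-1/2}$ from Theorem 2. Uniformly on $\mathcal P_n$, and simultaneously for all $\lambda\ge0$ and $\omega>0$,*
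$$\|\hat\Theta(\hat s)-\hat\Theta(\sigma_w^2)\|_F\le O_P(n^{-1/2})\,\|\hat\Theta(\sigma_w^2)\|_F .$$

**Remark 4.** The right-hand side is $O_P(\omega/\sqrt n)$. For rank $r$, the Frobenius bound in [16] contains a term of order $\omega\sigma_w\sqrt{r\max(d_1,d_2)/n}$. For fixed $\sigma_w>0$, the cost of not knowing $\sigma_w$ is of smaller order.

## 5 Conclusion

Low rank makes the Gaussian multi-response errors-in-variables model self-calibrating. The error variance can be estimated at the parametric rate above an explicit sample size, and at an exactly determined slower power of $n$ below it.

Some questions remain. Outside the parametric regime, we determine the rate only up to a factor $n^{o(1)}$. For $\varrho^2<\gamma<1$, the exponent is an infimum over spectra that we have not evaluated in closed form. We have also kept the rank fixed, and a growing number of strong factors may improve the rate.

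## Appendix A: Technical lemmas

### A.1 Conformal maps

Let $\mathcal E_R$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $R$. Call $(D,J)$ a *pair* if $D$ is a bounded simply connected domain, symmetric about $\mathbb R$ and containing $0$, and $J\subset D\cap(0,\infty)$ is a nondegenerate compact interval.

For every pair there are $R>1$ and a conformal map $\varphi:D\to\mathcal E_R$, real on the real axis, with $\varphi(J)=[-1,1]$. To see this, map $D$ symmetrically onto the unit disc so that $J$ goes to some $[-u,u]$. Do the same for $(\mathcal E_R,[-1,1])$. The resulting $u(R)$ is continuous, and it tends to $1$ as $R\downarrow1$ and to $0$ as $R\to\infty$. Choose $R$ with $u(R)=u$.

Define $R_0\in(1,R)$ by $|\varphi(0)|=(R_0+R_0^{-1})/2$. The function $\log|w+\sqrt{w^2-1}|$ is harmonic on $\mathcal E_R\setminus[-1,1]$, with boundary values $0$ and $\log R$. Hence
$$\mathbb P(\text{Brownian motion from $0$ leaves $D$ before it hits $J$})=\frac{\log R_0}{\log R}.\tag{A.1}$$

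**Lemma A.1.** *Let $\eta>0$ and $E=\{F\ge1\}\cup[0,\beta]$.*

*(i) There is a pair with $E\subset D$, $[\alpha,\beta]\subset\operatorname{int}J$ and $\log R_0/\log R>h-\eta$.*

*(ii) If $F(0)>1$, there is a pair with $\overline D\subset\Omega$, $J\subset(\alpha,\beta)$ and $h\le\log R_0/\log R<h+\eta$. In particular, $h<1$.*

*Proof.* The function $F$ is lower semicontinuous, is continuous off $[\alpha,\beta]$, and vanishes at infinity. It decreases in $|\operatorname{Im}\zeta|$, strictly if $\gamma>0$. On the real line it is monotone on each side of $[\alpha,\beta]$. Thus $\Omega$ is open, $E$ is compact, and $E\cap\mathbb R$ is an interval. With each of its points, either set contains the vertical segment joining that point to $\mathbb R$. If $0\in\Omega$, the component $\Omega_0$ of $0$ is therefore simply connected. It contains $[0,\alpha]$, and its boundary has only two real points.

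(i) Let $D_\delta$ be the open $\delta$-neighbourhood of $E$, and let $J_\delta=[\alpha-\delta/2,\beta+\delta/2]$. These form a pair for small $\delta$.

Consider the event that defines $h$. Points are polar, so on this event the first point of the path outside $\Omega$ is almost surely not in $[\alpha,\beta]$. We have $F\le1$ at that point. The open vertical ray leading from it away from $\mathbb R$ is therefore disjoint from $E$. Brownian motion started at the endpoint of a ray hits the open ray at arbitrarily small times. By the strong Markov property, the path thus leaves $E$ before hitting $[\alpha,\beta]$. Such a path leaves $D_\delta$ before hitting $J_\delta$ for all small $\delta$. Now apply Fatou's lemma and (A.1).

(ii) Exhaust $\Omega_0$ by the images $D_m$ of concentric discs under a symmetric Riemann map. Exhaust the nonempty interval $\Omega_0\cap(\alpha,\beta)$ by compact intervals $J_m\subset D_m$. Up to a null set, the events that the path hits $J_m$ before leaving $D_m$ increase to the event that it hits $[\alpha,\beta]$ before leaving $\Omega$. The latter has probability $1-h$. ∎

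### A.2 A Gaussian moment bound

Let $\mathsf D$ be a symmetric matrix of commuting indeterminates. A *path* is a polynomial $b^\top\mathsf DK_1\mathsf D\cdots K_{l-1}\mathsf Db'$, and a *cycle* is a polynomial $\operatorname{tr}(K_1\mathsf D\cdots K_l\mathsf D)$. Here $l\ge1$, and the vectors and matrices may be complex. A *diagram* $G$ is a product of at most two paths or cycles. Its *order* $j$ is the number of occurrences of $\mathsf D$. Put
$$[G]=\prod_K\max\big(\|K\|_F,\ j\|K\|_{\rm op}\big)\prod_b\|b\|,$$
where the products run over the matrices and end vectors of $G$.

**Lemma A.2.** *Let $g_1,\dots,g_N$ be independent standard Gaussian vectors with joint density $\mathsf p$. Let $G$ be a diagram of order $j\le\sqrt N$. The following hold with an absolute constant $C$.*

*(i) Replace the $l$-th occurrence of $\mathsf D$ by $g_{i_l}g_{i_l}^\top-\mathbb I$ and average over distinct $i_1,\dots,i_j$. The result has $L^2$ norm at most $Cj^3N^{-j/2}[G]$.*

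*(ii) Replace $\mathsf D_{ab}$ by $\sum_i\partial_{g_{ia}}\partial_{g_{ib}}$. Then $G(\mathsf D)\mathsf p/\mathsf p$ has $L^2$ norm at most $Cj^3N^{j/2}[G]$.*

*Proof.* Write $G=\sum_{a}\mathsf T_{a_1\dots a_{2j}}\prod_l\mathsf D_{a_{2l-1}a_{2l}}$, where $\mathsf T$ is the tensor product of the matrices and end vectors. The $2j$ slots carry the perfect matching $\mathfrak m=\{\{2l-1,2l\}\}_l$. They also carry a partial matching $\mathfrak e$, whose $f\le j$ edges are the matrices and which leaves at most four slots free.

For a permutation $\pi$ of the slots, let $\ell(\pi)$ count the loops of $\mathfrak m\cup\pi\mathfrak m$, and let $c(\pi)$ count the closed loops of $\mathfrak e\cup\pi\mathfrak e$. By Wick's formula for Hermite polynomials, the two squared norms are
$$\frac1{(N)_j}\sum_{\pi:\,\pi\mathfrak m=\mathfrak m}\langle\mathsf T,\pi\overline{\mathsf T}\rangle\qquad\text{and}\qquad\sum_\pi N^{\ell(\pi)}\langle\mathsf T,\pi\overline{\mathsf T}\rangle .$$

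Each contraction factors into traces along closed loops and bilinear forms along open strands. A closed loop contains at least two matrices. Bound two matrices in each loop by their Frobenius norms, and all other matrices by their operator norms. This gives
$$|\langle\mathsf T,\pi\overline{\mathsf T}\rangle|\le[G]^2j^{-2(f-c(\pi))}.$$

A permutation preserving both matchings is determined by the image of one slot from each factor of $G$. Hence $\pi\mapsto(\pi\mathfrak m,\pi\mathfrak e)$ is at most $(2j)^2$-to-one, and at that cost we may sum over the two images separately.

To build $\pi\mathfrak e$, first choose its free slots, in at most $(2j)^4$ ways. Then repeatedly choose a partner for the first unmatched slot. At each step at most one choice closes a loop, and there are at most $2j$ others. The weights $j^{-2(f-c)}$ therefore sum to at most $(2j)^4(1+2/j)^f\le Cj^4$. In the same way, the weights $N^\ell$ sum over $\pi\mathfrak m$ to at most $(N+2j)^j\le CN^j$. Since $(N)_j\ge N^j/2$, both claims follow. ∎

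## Appendix B: Proof of Theorem 1(i)

**Lemma B.1.** *With probability tending to one, $V>0$ and $\sigma_\epsilon^2\le CV$. Moreover, $\hat V-V=O_P(Vn^{-1/2})$.*

*Proof.* Let $\Lambda=\|\Theta^{*\top}\Sigma_x\Theta^*\|_{\rm op}\ge\alpha\vartheta_n^2\sigma_\epsilon^2$. Then $\|\Sigma_y\|_{\rm op}\le C\Lambda$, and
$$\mathbf r:=\operatorname{tr}\Sigma_y/\|\Sigma_y\|_{\rm op}\le r+d_2/(\alpha\vartheta_n^2)=o(n_0).$$
By [13], the sample covariance of $n_0$ Gaussian rows has expected operator norm error at most $C\|\Sigma_y\|_{\rm op}(\sqrt{\mathbf r/n_0}+\mathbf r/n_0)=o(\Lambda)$. Hence $V\ge\Lambda/2$ with probability tending to one.

Projecting onto $d_2-r$ orthonormal vectors in the kernel of $\Theta^*$ bounds $\sum_{j>r}\sigma_j(Y)^2$ from above by $\sigma_\epsilon^2$ times a $\chi^2_{n(d_2-r)}$ variable. For a lower bound, write $Y=\mathsf G\Sigma_y^{1/2}$ with $\mathsf G$ standard Gaussian. We have $\Sigma_y\succeq\sigma_\epsilon^2\mathbb I$, and $\|\mathsf G\|_{\rm op}\le\sqrt n+\sqrt{d_2}+O_P(1)$ by [7]. Therefore
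$$\sum_{j>r}\sigma_j(Y)^2\ge\sigma_\epsilon^2\big(\|\mathsf G\|_F^2-r\|\mathsf G\|_{\rm op}^2\big)\ge\sigma_\epsilon^2\big(n(d_2-r)-O_P(\sqrt{nd_2}+d_2)\big).$$
As $d_2-r\ge d_2/(r+1)$, we obtain $\hat\sigma_\epsilon^2-\sigma_\epsilon^2=O_P(\sigma_\epsilon^2n^{-1/2})$. Finally, given $v$, the $y_i$ with $i>n_0$ are i.i.d. $\mathcal N(0,V+\sigma_\epsilon^2)$. ∎

We work conditionally on $v$, on the event of Lemma B.1. Note that $\alpha V\le\|\upsilon\|^2\le\beta V$.

**Lemma B.2.** *Fix a smooth Jordan curve $\mathcal C$ and $\theta\in(0,1)$. Suppose that the spectrum of $\Sigma_z$ lies inside $\mathcal C$, at distance at least $c$ from it, and that*
$$\|\Sigma_z(\zeta-\Sigma_z)^{-1}\|_F^2\le\theta^2N\qquad(\zeta\in\mathcal C).$$
*Then, simultaneously for all polynomials $p$ of degree at most $\log^2n$,*
$$|\hat U(p)-\upsilon^\top p(\Sigma_z)\upsilon|\le O_P(Vn^{-1/2})\max_{\mathcal C}|p| .$$

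*Proof.* Let $\mathsf w_i=(y_i,z_i)$, with coordinates indexed from $0$. Let $\Xi$ be its covariance, and put $\xi_i=\mathsf w_i\mathsf w_i^\top-\Xi$ and $P=0\oplus\mathbb I$. Each summand of $\hat U(x^l)$ equals
$$e_0^\top(\Xi+\xi_{i_0})P(\Xi+\xi_{i_1})P\cdots P(\Xi+\xi_{i_{l+1}})e_0,$$
which contains $l+1$ factors $P$. Expand the product and give each $P$ the weight $1/\zeta$. For large $|\zeta|$,
$$b:=\sum_{q\ge0}(P\Xi/\zeta)^qe_0=\big(1,(\zeta-\Sigma_z)^{-1}\upsilon\big),\qquad\mathcal R:=\sum_{q\ge0}\zeta^{-q-1}P(\Xi P)^q=0\oplus(\zeta-\Sigma_z)^{-1}.$$
The terms with exactly $j\ge1$ factors $\xi$ thus add up to the coefficient of $\zeta^{-l-1}$ in the expansion at infinity of
$$U_j(\zeta)=\frac1{(N)_j}\sum_{i_1,\dots,i_j\text{ distinct}}b^\top\xi_{i_1}\mathcal R\,\xi_{i_2}\cdots\mathcal R\,\xi_{i_j}b .$$
Consequently,
$$\hat U(p)-\upsilon^\top p(\Sigma_z)\upsilon=\frac1{2\pi i}\oint_{\mathcal C}p(\zeta)\sum_{1\le j\le\log^2n+2}U_j(\zeta)\,d\zeta .$$

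On $\mathcal C$ we have $\|\Xi^{1/2}b\|^2\le CV$. The matrix $\Xi^{1/2}\mathcal R\,\Xi^{1/2}$ has the same nonzero singular values as $\Sigma_z(\zeta-\Sigma_z)^{-1}$. Its Frobenius norm is at most $\theta\sqrt N$, and its operator norm is bounded. Lemma A.2(i) gives $\mathbb E|U_j(\zeta)|\le CVj^3\theta^{j-1}N^{-1/2}$. Sum over $j$ and integrate along $\mathcal C$. ∎

We also need a deterministic fact about (4). Suppose that $\sigma_w^2\in\mathcal T\subset[-\alpha,\bar s+\alpha]$ and that
$$|\hat U(p_t)-g(t)|+|\hat V-V|\le\varepsilon V\quad\text{for all }t\in\mathcal T\text{ with }t\le\sigma_w^2+\alpha/2 .\tag{B.1}$$
On this range $g'\ge cV$, and $g(\sigma_w^2)=V$. Hence, for sufficiently small $\varepsilon$, (B.1) implies $|\hat s-\sigma_w^2|\le C\varepsilon$.

*Proof of Theorem 1(i).* Let $\mathcal C$ be a smooth Jordan curve that encloses $\{F\ge1\}\cup[\alpha,\beta]$ and does not pass through $0$. Then $\max_{\mathcal C}F<1$. By continuity, for small $\delta\le\alpha/4$ and large $n$, Lemma B.2 applies to the curve $\mathcal C+s$ throughout $\mathcal P_n(H,s,\delta)$.

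Let $q$ be a real polynomial of degree $O(\log n)$ such that
$$|q|\le1\text{ on }[\alpha-\delta,\beta+\delta],\qquad|q|\ge Q_0\text{ on }[-\delta,\delta],\qquad|q|\le Q_1\text{ on }\mathcal C .$$
Use (4) with
$$\mathcal T=[s-\delta,s+\delta],\qquad p_t(x)=\frac{1-q(x-s)/q(t-s)}{x-t}.$$
On the spectrum of $\Sigma_z$, the polynomial $p_t$ differs from $1/(x-t)$ by at most $C/Q_0$. On $\mathcal C+s$ it is bounded by $C(1+Q_1/Q_0)$. Lemmas B.1 and B.2 give (B.1) with
$$\varepsilon=O_P\big(Q_0^{-1}+n^{-1/2}(1+Q_1/Q_0)\big).\tag{B.2}$$
It remains to choose $\mathcal C$ and $q$.

Suppose first that $F(0)<1$. Since $F(\zeta)\le F(0)$ when $\operatorname{Re}\zeta\le0$, the compact set $\{F\ge1\}\cup[\alpha,\beta]$ lies in the open right half-plane. We can therefore take $\mathcal C=\{|\zeta-c_0|=c_1\}$ with $0<c_1<c_0$. Let $q(x)=((c_0-x)/c_1)^k$ with $k=\lceil C\log n\rceil$. For small $\delta$ and large $C$, we may take $Q_1=1$ and $Q_0=n$. Then (B.2) is $O_P(n^{-1/2})$.

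In general, let $0<\mu<h/2$. By Lemma A.1(i), choose a pair and $R_1\in(1,R_0)$ with $\log R_1/(2\log R)>\mu$. Let $\mathcal C=\varphi^{-1}(\partial\mathcal E_{R_2})$, where $R_2<R$ is large enough that $\mathcal C$ encloses $E$.

Apply Runge's theorem to $(1-\eta)\varphi$ for a small $\eta>0$, and symmetrize. This gives a fixed real polynomial $\tilde\varphi$ with
$$\tilde\varphi(J)\subset[-1,1],\qquad\tilde\varphi(\mathcal C)\subset\mathcal E_R,\qquad|\tilde\varphi(0)|>(R_1+R_1^{-1})/2 .$$
Take $q=T_k\circ\tilde\varphi$ with $k=\lceil\log n/(2\log R)\rceil$. For small $\delta$, independent of $n$, we may take $Q_0=R_1^k/2$ and $Q_1=R^k\le R\sqrt n$. Then (B.2) is $O_P(R_1^{-k})=O_P(n^{-\mu})$. ∎

## Appendix C: Proof of Theorem 1(ii)

We keep $\Sigma_z$ fixed and move the mass of $\upsilon$ among its eigenspaces. The key fact concerns the sensitivity of an invariant test to the mass at a given eigenvalue. Up to an error $\tilde O(1)$, this sensitivity extends to a holomorphic function of the eigenvalue that is $\tilde O(\sqrt n)$ on compact subsets of $\Omega$. An oscillating change of the masses is therefore invisible to the test, although it moves $\sigma_w^2$.

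### C.1 Analytic continuation for invariant tests

Let $(f_i,z_i)\in\mathbb R^{1+d_1}$, $i\le n$, be i.i.d. centred Gaussian vectors with covariance $\Xi$. Let $\phi$ be a $[0,1]$-valued function of the sample that is unchanged when one orthogonal matrix is applied to all the $z_i$. Then $\psi(\Xi)=\mathbb E_\Xi\phi$ is smooth on positive definite matrices. We study it at
$$\Xi=\begin{pmatrix}1&\upsilon^\top\\\upsilon&\Sigma\end{pmatrix},\qquad\Sigma=A+s\mathbb I,$$
where $A$ is diagonal with entries in $[\alpha,\beta]$, and $\|\upsilon\|$ and $\|\Xi^{-1}\|_{\rm op}$ are bounded. Vectors and matrices of dimension $d_1$ are padded with zeros in coordinate $0$. All bounds below are uniform in $\phi$.

Let $\mathsf D_{ab}=(1+\delta_{ab})\,\partial/\partial\Xi_{ab}$, so that the derivative in a symmetric direction $B$ is $\frac12\operatorname{tr}(B\mathsf D)$. For a polynomial $G$, put $L(G)=(G(\mathsf D)\psi)(\Xi)$. We use two properties of $L$.

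First, by the heat equation, $\mathsf D_{ab}$ acts on the Gaussian density as $\sum_i\partial_{ia}\partial_{ib}$, where the derivatives are in the sample. Whitening, the Cauchy–Schwarz inequality and Lemma A.2(ii) give, for a diagram of order $j\le\sqrt n$,
$$|L(G)|\le Cj^3n^{j/2}[G^\Xi].\tag{C.1}$$
Here $G^\Xi$ is obtained by replacing each matrix $K$ by $\Xi^{-1/2}K\Xi^{-1/2}$ and each end vector $b$ by $\Xi^{-1/2}b$.

Second, let $S$ be skew-symmetric with $Se_0=0$, and let $O=e^{\tau S}$. Invariance and the chain rule show that $(G(O\mathsf DO^\top)\psi)(O^\top\Xi O)$ does not depend on $\tau$. Differentiating at $\tau=0$ gives
$$L\big(\operatorname{tr}(S\mathsf D\,\Xi)\,G+\partial_SG\big)=0.\tag{C.2}$$
Here $\partial_SG$ is the derivative of the polynomial $G$ in the direction $S\mathsf D-\mathsf DS$. Inside $L$, the matrix $\Xi$ is a constant coefficient.

Fix $\theta\in(0,1)$ and restrict $\zeta$ to a bounded set. Call a real diagonal matrix $M$ *admissible at $\zeta$* if, with $K=(\zeta-A)M$,
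$$\operatorname{tr}M=1,\qquad\|M\|_{\rm op}\le\frac{2\log^2n}{n},\qquad n\|K\Sigma^{-1}\|_F^2\le\theta^2 .$$
Put $m=\lceil\log^2n\rceil$ and
$$a_i=(\mathsf DK)^i\mathsf De_0,\qquad P_M(\zeta)=\sum_{0\le i<m}L(a_0^\top Ma_i).$$
For fixed $M$, the function $P_M$ is a polynomial in $\zeta$.

**Lemma C.1.** *If $M$ and $M'$ are admissible at $\zeta$, then*
$$P_M(\zeta)=\tilde O(\sqrt n),\qquad P_M(\zeta)-P_{M'}(\zeta)=\tilde O(1).$$

*Proof.* Define $K'$ and $a_i'$ from $M'$ in the same way. Call $M,M',K,K'$ *weights*. Each has operator norm $\tilde O(1/n)$.

*Step 1: sizes of diagrams.* The matrix $\Xi^{-1}$ equals $0\oplus\Sigma^{-1}$ plus a bounded matrix of rank one. Thus, for any fixed $\theta_1\in(\theta,1)$ and large $n$,
$$n\|\Xi^{-1/2}K\Xi^{-1/2}\|_F^2\le\theta^2+\tilde O(1/n)\le\theta_1^2,$$
and likewise for $K'$.

Every diagram below has order $O(m)$, and its constituents contribute to $[G^\Xi]$ as follows.

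- All but boundedly many of its matrices are single copies of $K$ or $K'$. Each contributes at most $\theta_1n^{-1/2}$.
- Each remaining matrix is a product of $q\le2$ weights and contributes $\tilde O(n^{1/2-q})$.
- Each end vector is $e_0$ or $\upsilon$ multiplied by $q\le1$ weights and contributes $\tilde O(n^{-q})$.

Suppose the diagram has order $j$, contains $w$ weights, and has $\kappa$ paths among its factors. It then has $j-\kappa$ matrices, so (C.1) gives
$$L(G)=\tilde O\big(n^{\,j-w-\kappa/2}\big).\tag{C.3}$$
If at least $m$ of its matrices are single copies of $K$ or $K'$, there is a further factor $\theta_1^m$, and $L(G)=O(1/n)$.

The diagram $a_0^\top Ma_i$ has $j=w+1$ and $\kappa=1$. This proves the first claim.

*Step 2: the symmetry identity.* Fix $0\le i,i'<m$, and let $u=Ma_i$ and $u'=M'a'_{i'}$. Apply (C.2) with $S=e_ke_l^\top-e_le_k^\top$ and $G=u_ku'_l$, and sum over $k,l\ge1$. Since $\Xi u=\Sigma u+(\upsilon^\top u)e_0$, we find that $L$ annihilates
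$$u'^\top\mathsf D\Sigma u-u^\top\mathsf D\Sigma u'+(\upsilon^\top u)(u'^\top\mathsf De_0)-(\upsilon^\top u')(u^\top\mathsf De_0)+\Delta(u,u')-\Delta(u',u).\tag{C.4}$$
Here $\Delta(u,u')$ collects the terms in which an occurrence of $\mathsf D$ in $u$ is differentiated. These occurrences correspond to the factorizations $u=B_q\mathsf Db_q$, where $B_q=M(\mathsf DK)^q$ and $b_q=(K\mathsf D)^{i-q}e_0$. Explicitly,
$$\Delta(u,u')=\sum_{q=0}^i\Big\{\operatorname{tr}(B_q)\,u'^\top\mathsf Db_q-b_q^\top\mathsf DB_qu'-\operatorname{tr}(B_q\mathsf D)\,u'^\top b_q+b_q^\top B_q\mathsf Du'\Big\}.$$

We examine the terms of (C.4) in turn.

- Since $\Sigma M=(\zeta+s)M-K$, and likewise for $M'$, the first two terms add up to $a_i^\top Ma'_{i'+1}-a_{i+1}^\top M'a'_{i'}$.
- The next two terms have $j=w+1$ and $\kappa=2$. By (C.3), they contribute $\tilde O(1)$.
- Since $\operatorname{tr}M=1$, the first term of $\Delta(u,u')$ with $q=0$ equals $a_i^\top M'a'_{i'}$. Every other term is a diagram with $j=w$ and $\kappa=1$, and contributes $\tilde O(n^{-1/2})$.
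- In the same way, $\Delta(u',u)$ equals $a_i^\top Ma'_{i'}$ up to terms that contribute $\tilde O(n^{-1/2})$.

It follows that
$$L\big((a_i-a_{i+1})^\top M'a'_{i'}\big)=L\big(a_i^\top M(a'_{i'}-a'_{i'+1})\big)+\tilde O(1).$$

*Step 3: telescoping.* Sum this identity over $0\le i,i'<m$. The left side telescopes in $i$, and the right side telescopes in $i'$. The terms containing $a_m$ or $a'_m$ are negligible by Step 1. Since $a_0=a'_0$, what remains is $P_{M'}(\zeta)=P_M(\zeta)+\tilde O(1)$. ∎

### C.2 A curve of parameters

Assume that $F(0)>1$, so that $\gamma>0$, and let $\mu>h/2$. By Lemma A.1(ii), choose a pair $(D,J)$ and numbers $R_0<R_1<R_2<R$ and $\iota>0$ such that
$$\iota+\frac{\log R_1}{2\log R_2}<\mu .\tag{C.5}$$
By monotone convergence and compactness of $\overline D\subset\Omega$, there are $\eta>0$ and $\theta\in(0,1)$ with
$$\gamma\int\frac{(x+s)^2}{|x-\zeta|^2+\eta}\,dH(x)>\theta^{-2}\qquad(\zeta\in\overline D).\tag{C.6}$$
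This inequality survives small changes of $(H,s)$, and it is the only property of $(H,s)$ used below. After halving $\delta$, we may therefore assume that $0<s<\bar s$ and that $H$ has compact support in $(\alpha,\beta)$.

Let $k=\lceil\log n/(2\log R_2)\rceil$. The function $1/(T_k\circ\varphi)$ has simple poles $x_1,\dots,x_k\in J$, with real residues $c_1,\dots,c_k$. Since $|T_k'|\ge k$ at the zeros of $T_k$, we have $|c_i|\le C/k$.

Put $N_0=\lfloor n/\log^2n\rfloor$. Let $A$ be diagonal, with $k$ blocks $x_i\mathbb I_{N_0}$ and with equally spaced quantiles of $H$ as its other entries. Since $kN_0=o(d_1)$, its spectral distribution tends to $H$.

For $\tau\in[0,1]$, let $\upsilon(\tau)$ vanish outside the blocks. In block $i$, let it have a fixed direction and squared length
$$\nu_i(\tau)=\bar\nu\Big(\frac1k+\tau n^{-\iota}c_i\Big),\qquad\text{where }\ \bar\nu=\Big(\frac1k\sum_i\frac1{x_i}\Big)^{-1}.$$
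These numbers are positive for large $n$. Let $t(\tau)<\min_ix_i$ solve
$$\sum_i\frac{\nu_i(\tau)}{x_i-t}=1 .\tag{C.7}$$
Then $t(0)=0$ and $t(\tau)=O(n^{-\iota})$. Define
$$\Sigma_x=A-t(\tau)\mathbb I,\qquad\sigma_w^2=s+t(\tau),\qquad\Theta^*=\Sigma_x^{-1}\upsilon(\tau)e_1^\top,\qquad\sigma_\epsilon=\frac1{\vartheta_n\sqrt\beta}.\tag{C.8}$$
By (C.7), $\|\Theta^*\|_{\rm op}^2\ge1/\beta$. For large $n$, these parameters and all their rotations in $\mathbb R^{d_1}$ belong to $\mathcal P_n(H,s,\delta)$.

Let $f=X\Theta^*e_1$. The covariance $\Xi(\tau)$ of $(f_i,z_i)$ has the form considered in Section C.1. Its inverse is bounded, because
$$1-\upsilon^\top\Sigma^{-1}\upsilon=\sum_i\nu_i\Big(\frac1{x_i-t}-\frac1{x_i+s}\Big)\ge c .$$
The data $(Y,Z)$ are obtained from $(f,Z)$ by adding independent noise whose law does not depend on $\tau$.

*The error variance moves along the curve.* Integrate $1/\big((\zeta-t)T_k(\varphi(\zeta))\big)$ over $\varphi^{-1}(\partial\mathcal E_{R_2})$. For real $t$ near $0$, the residue theorem gives
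$$\sum_i\frac{c_i}{x_i-t}=-\frac1{T_k(\varphi(t))}+O(R_2^{-k}).$$
For such $t$ we also have $|T_k(\varphi(t))|\le R_1^k$. Differentiating (C.7) and using (C.5), we obtain, uniformly in $\tau$,
$$n^\mu|t'(\tau)|\ge c\,n^{\mu-\iota}R_1^{-k}\longrightarrow\infty .\tag{C.9}$$

**Lemma C.2.** *Uniformly over invariant $\phi$ and $\tau\in[0,1]$,*
$$\psi(\Xi(\tau))-\psi(\Xi(0))=\tilde O(n^{-\iota}).$$

*Proof.* Fix $\tau$. For $\zeta_0\in\overline D$, let $M$ be diagonal with trace one and
$$M_{ll}\ \propto\ \frac{(A_{ll}+s)^2}{|A_{ll}-\zeta_0|^2+\eta}.$$
By (C.6), the normalizing sum is at least $n\theta^{-2}$ for large $n$. Hence $M$ is admissible at every $\zeta$ such that $|x-\zeta|^2\le|x-\zeta_0|^2+\eta$ for all $x\in[\alpha,\beta]$. These points include a disc around $\zeta_0$ that does not depend on $n$.

Cover $D_2=\varphi^{-1}(\overline{\mathcal E}_{R_2})$ by finitely many such discs, with matrices $M_l$. Choose smooth functions $\chi_l$, compactly supported in $D$ and in the respective discs, with $\sum_l\chi_l=1$ near $D_2$. Put
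$$\tilde P=\sum_l\chi_lP_{M_l},\qquad\text{so that}\qquad\bar\partial\tilde P=\sum_l(\bar\partial\chi_l)P_{M_l}.$$
On $D_2$ we have $\sum_l\bar\partial\chi_l=0$. Lemma C.1 therefore gives
$$\bar\partial\tilde P=\tilde O(1)\ \text{ on }D_2,\qquad\bar\partial\tilde P=\tilde O(\sqrt n)\ \text{ on }D .\tag{C.10}$$

We next identify $\tilde P(x_i)$. Let $M'$ be the projection onto block $i$, divided by $N_0$. It is admissible at $x_i$, with $K'=0$. Thus $N_0P_{M'}(x_i)$ is the Laplacian of $\psi$ in the block-$i$ coordinates of $\upsilon$. By invariance, $\psi$ depends on these coordinates only through $\nu_i$. The Laplacian of this radial function is
$$N_0P_{M'}(x_i)=2(N_0-1)\,\partial_{\nu_i}\psi+\partial_{\rm rad}^2\psi .$$
The second radial derivative is $L((b^\top\mathsf De_0)^2)$ for a unit vector $b$, so it is $O(n)$ by (C.1). Together with Lemma C.1, this yields
$$2\,\partial_{\nu_i}\psi=\tilde P(x_i)+\tilde O(1).\tag{C.11}$$

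By the Cauchy–Green formula,
$$\sum_ic_i\tilde P(x_i)=-\frac1\pi\iint_D\frac{\bar\partial\tilde P}{T_k\circ\varphi}.$$
The partial fraction expansion of $1/T_k$ has $k$ coefficients, each of modulus at most $1/k$. Hence $\iint_{D_2}|T_k\circ\varphi|^{-1}\le C$. On $D\setminus D_2$ we have $|T_k\circ\varphi|^{-1}\le CR_2^{-k}\le Cn^{-1/2}$. By (C.10), the integral is $\tilde O(1)$. Using (C.11) and $\sum_i|c_i|\le C$, we conclude that
$$\frac d{d\tau}\psi(\Xi(\tau))=\bar\nu\,n^{-\iota}\sum_ic_i\,\partial_{\nu_i}\psi=\tilde O(n^{-\iota}).$$
Integrating in $\tau$ completes the proof. ∎

### C.3 Completion of the proof

Let $\hat s$ be any estimator, and fix a positive integer $B$. By (C.9), for large $n$ the events
$$\big\{|\hat s-s-t(l/B)|\le n^{-\mu}\big\},\qquad l=1,\dots,B,$$
are disjoint. Average their indicators over the response noise and over a Haar-distributed rotation of the $z_i$. This gives invariant functions $\phi_l$ of $(f,Z)$ with $\sum_l\phi_l\le1$.

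For some $l$, the expectation of $\phi_l$ under $\Xi(0)$ is at most $1/B$. By Lemma C.2, its expectation under $\Xi(l/B)$ is at most $1/B+o(1)$. The latter expectation is an average of $\mathbb P(|\hat s-\sigma_w^2|\le n^{-\mu})$ over rotations of (C.8), all of which lie in the class. Since $B$ is arbitrary, the rate $n^{-\mu}$ is out of reach.

It remains to treat rates $\rho_n=o(n^{-1/2})$ for arbitrary $(H,s)$. This also covers the case $F(0)\le1$, in which $h=1$. Choose $\rho_n'=o(n^{-1/2})$ with $\rho_n'/\rho_n\to\infty$. Move $(H,s)$ into the interior as before, and let $A$ consist of quantiles of $H$. Use (C.8) with
$$t(\tau)=\tau\rho_n',\qquad\upsilon(\tau)=(A_{11}-\tau\rho_n')^{1/2}e_1 .$$
By (C.1) with $j=1$, we have $\frac d{d\tau}\psi(\Xi(\tau))=O(\sqrt n\,\rho_n')=o(1)$. The preceding argument applies unchanged. ∎

## Appendix D: Proofs of Theorem 2 and the results of Section 4

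*Proof of Theorem 2.* The set $\Omega$ increases with $s$, so $2\mu^*=\inf_{H,s}h(H,s)$. The lower bounds now follow from Theorem 1(ii).

For the upper bounds, we first estimate $(H_{\Sigma_x},\sigma_w^2)$ to any prescribed fixed accuracy.

To estimate $\sigma_w^2$, choose a fixed polynomial $p$ that is uniformly close to $1/x$ on $[\alpha/2,\beta+\bar s]$. Use (4) with $\mathcal T=[0,\bar s]$ and $p_t=p(\cdot-t)$. Lemma B.2 applies to a large circle on all of $\mathcal P_n$. Thus (B.1) holds with probability tending to one, with $\varepsilon$ as small as we wish.

To estimate the spectrum we use moments, as in [14]. For fixed $l$, average
$$d_1^{-1}\operatorname{tr}\big(z_{i_1}z_{i_1}^\top\cdots z_{i_l}z_{i_l}^\top\big)$$
over distinct indices. Expand each factor around $\Sigma_z$ and apply Lemma A.2(i) to the resulting cycles. The average equals $d_1^{-1}\operatorname{tr}\Sigma_z^l+O_P(1/d_1)$. By the Weierstrass theorem, finitely many moments determine a probability measure on $[\alpha,\beta+\bar s]$ to any prescribed accuracy in $W_1$. Fit such a measure, shift it by the estimate of $\sigma_w^2$, and clip it to $[\alpha,\beta]$.

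Now let $\mu<\mu^*$. Theorem 1(i) assigns a radius $\delta(H,s)$ and an estimator to each $(H,s)$. The space of all $(H,s)$ is compact, so finitely many balls with radii $\delta(H,s)/2$ cover it. Compute the preliminary estimate with accuracy smaller than all these radii. Select a ball that contains it, and report the estimator attached to that ball. With probability tending to one, the true parameter lies in the ball with the same centre and twice the radius. Hence the rate $n^{-\mu}$ is attained.

If $\gamma<\varrho^2$, then $F(0)\le\gamma/\varrho^2<1$ for every $(H,s)$. The same construction then works with $\mu=1/2$. ∎

*Proof of Corollary 2.* If $F(\zeta)>1$, then $|\zeta-x|<\sqrt\gamma\,(x+\bar s)$ for some $x\in[\alpha,\beta]$. For $\gamma\ge1$, this implies $|\zeta-\beta|<\sqrt\gamma\,(\beta+\bar s)$. This disc is exactly $\Omega$ when $H$ is the point mass at $\beta$ and $s=\bar s$. That choice therefore minimizes $h$.

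The map $\zeta\mapsto(\beta-\zeta)/(\sqrt\gamma\,(\beta+\bar s))$ sends the disc to the unit disc, the interval $[\alpha,\beta]$ to $[0,a]$, and the origin to $b$. On the slit disc, consider the differential
$$\frac{dz}{\sqrt{z(z-a)(1-az)}} .$$
It is purely imaginary along the slit. It is also purely imaginary along the unit circle, where the radicand equals $z^2|1-az|^2$. The real part of its integral from $a$ is thus a single-valued harmonic function that vanishes on the slit and is constant on the circle. Normalizing this constant to one and evaluating at $b$ gives (5). ∎

*Proof of Corollary 1.* The largest possible value of $F(0)$ is $\gamma/\varrho^2$. It is attained when $s=\bar s$ and $H$ is the point mass at $\alpha$. By Definition 2 and Lemma A.1(ii), $\mu^*<1/2$ exactly when this value exceeds one. Finally, $\mu^*$ is nonincreasing in $\gamma$, and it is positive for $\gamma\ge1$ by (5). ∎

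*Proof of Corollary 3.* Since $1-\sqrt{1-\varrho}<\varrho$, we have $\gamma<\varrho^2$. Put $\hat\Gamma_t=Z^\top Z/n-t\mathbb I$. The smallest singular value of an $n\times d_1$ standard Gaussian matrix is at least $\sqrt n-\sqrt{d_1}-O_P(1)$ [7]. Hence, for $t\in\{\hat s,\sigma_w^2\}$,
$$\lambda_{\min}(\hat\Gamma_t)\ge(\alpha+\bar s)(1-\sqrt\gamma)^2-\bar s-o_P(1).$$
By hypothesis, the right side exceeds some $c>0$ with probability tending to one. Both programs (1) are then strongly convex.

Let $\hat\Delta=\hat\Theta(\hat s)-\hat\Theta(\sigma_w^2)$. Adding the two first-order optimality conditions gives
$$\big\langle\hat\Gamma_{\hat s}\hat\Theta(\hat s)-\hat\Gamma_{\sigma_w^2}\hat\Theta(\sigma_w^2),\hat\Delta\big\rangle\le0 .$$
Therefore $c\|\hat\Delta\|_F^2\le|\hat s-\sigma_w^2|\,\|\hat\Theta(\sigma_w^2)\|_F\|\hat\Delta\|_F$, which proves the claim. ∎
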